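# Minimax detection of sparse vectors in stationary Gaussian noise with unknown spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $s$-sparse vector $\theta\in\mathbb R^d$ is observed in Gaussian noise with known variance and an unknown correlation matrix of Frobenius norm at most $\rho$. Wang, Yang and Tsybakov found the minimax rates, in terms of $s$ and $\rho$, for testing $\theta=0$ and for estimating $\|\theta\|_2$. We study how far these rates improve when the noise is stationary. Stationarity alone gives no improvement. Suppose in addition that the squared autocorrelations of $\theta$ sum to at most $\kappa$, where $\kappa\ge24$. This holds for all but a fraction $3/\kappa$ of the sign patterns of any vector. For $s\le d/\log^{10}d$, we then find the minimax rate of testing up to constants. When $\kappa$ is bounded and $s\ge\sqrt d$, its square is $\min(\rho,\sqrt s\,d^{1/4})$, which can be a polynomial improvement. Under the same assumptions, the squared risk of estimating $\|\theta\|_2$ improves by a factor of order at most $\log^2d$.

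**Keywords:** correlated noise, minimax testing, sparsity, stationary time series, Toeplitz covariance.

## 1. Introduction

We study the model
$$Y=\theta+\sigma\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\Sigma),$$
where $\theta\in\mathbb R^d$ has at most $s$ non-zero entries, $\sigma>0$ is known, and $\Sigma$ is an unknown correlation matrix. Put
$$\phi(s,t)=\begin{cases}s\log(1+t/s^2)&\text{if } s\le\sqrt t,\\ \sqrt t&\text{otherwise.}\end{cases}$$
For independent noise, the squared minimax rates of testing $\theta=0$ and of estimating $\|\theta\|_2$ are both $\sigma^2\phi(s,d)$; see Baraud [1] and Collier, Comminges and Tsybakov [6]. Wang, Yang and Tsybakov [14, Theorem 3 and Corollary 1] proved that both become $\sigma^2\phi(s,\rho^2)$ on the class $\mathcal M_\rho$ of correlation matrices with $\|\Sigma\|_F\le\rho$. They mention time series as a motivation, but their procedures do not use the order of the observations.

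Other work on detection under dependence assumes much more about $\Sigma$. Hall and Jin [8] showed that strong dependence damages higher criticism. In [9] they found the detection boundary for randomly placed signals with $s\ll\sqrt d$ and a known Toeplitz matrix with a smooth positive spectral density. They also discussed estimating this matrix from a longer record. Kotekal and Gao [12] obtained the minimax rate under known equicorrelation.

Here the noise is one stretch of a stationary sequence with an arbitrary unknown spectral measure. Long memory and spectral lines are allowed. The relevant feature of the signal turns out to be
$$\mathcal A(\theta)=\sum_{h\in\mathbb Z}\Big(\sum_j\theta_j\theta_{j+h}\Big)^2=\int_0^1|\hat\theta(y)|^4\,dy,\qquad \hat\theta(y)=\sum_j\theta_je^{-2\pi ijy},$$
where $\theta_j=0$ for $j\notin[d]$. Define
$$B(s,\kappa)=\{\theta\in\mathbb R^d:\ \|\theta\|_0\le s,\ \mathcal A(\theta)\le\kappa\|\theta\|_2^4\}.$$
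The second constraint is void for $\kappa\ge s$, and most sparse vectors satisfy it with a constant $\kappa$. For $\kappa\ge24$ and $s\le d/\log^{10}d$, we prove that the squared minimax rate of testing is $\sigma^2\Lambda$, where
$$\Lambda=\begin{cases}s\log(1+t/s^2)&\text{if } s\le\sqrt t,\\ \rho\wedge\sqrt s\,t^{1/4}&\text{otherwise,}\end{cases}\qquad t=\rho^2\wedge\kappa d. \tag{1}$$
In particular, for typical signals the rate stops depending on $\rho$ once $\rho$ is large. Estimation admits no comparable gain. For example, take $\rho=d$, $s\asymp d^{0.9}$, $\kappa=24$ and $\sigma=1$. The squared rate in [14] is $d^{0.9}\log d$. Under our assumptions it falls to $d^{0.7}$ for testing, but stays above $d^{0.9}/\log d$ for estimation.

Several ingredients have earlier sources. Carpentier and Verzelen [5] obtained the rate $\sqrt s\,d^{1/4}$, using moments of order four and higher, for independent noise of *unknown* variance. It appears here, although $\sigma$ is known, because the power of a spectral line cannot be estimated consistently. Our lower bounds combine this observation with the replication device of [14] and with the matching of moments [5] or characteristic functions [4, 7]. Tapering [3], suppressing large Fourier coefficients [13], and detecting transients through higher-order spectra [10] are classical. The main new step is a random split of the clipped spectrum. It yields four independent noisy versions of a filtered signal, with bounds that hold for every spectral measure.

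Section 2 states the results on testing, and Section 3 describes the test. Section 4 treats estimation. The proofs are in Section 5.

**Notation.** We write $[n]=\{1,\dots,n\}$, $e(y)=e^{2\pi iy}$, $\|\cdot\|=\|\cdot\|_2$, and TV for total variation distance. The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbols $\lesssim,\gtrsim,\asymp$ hide such constants. Throughout, $d\ge2$, $1\le s\le d$ and $\sqrt d\le\rho\le d$.

## 2. Optimal testing when the noise is stationary

Let $\mathcal T_\rho$ be the set of Toeplitz matrices in $\mathcal M_\rho$. Thus $\mathcal T_d$ contains all stationary correlation matrices. Consider the minimax risk
$$\mathcal R^*(r)=\inf_\Psi\Big\{\sup_{\Sigma\in\mathcal T_\rho}\mathbf P_{0,\Sigma}(\Psi=1)+\sup_{\Sigma\in\mathcal T_\rho}\ \sup_{\theta\in B(s,\kappa),\,\|\theta\|\ge r}\mathbf P_{\theta,\Sigma}(\Psi=0)\Big\},$$
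where the tests $\Psi$ may be randomized. The minimax rate of testing is $r^*_\eta=\inf\{r>0:\mathcal R^*(r)\le\eta\}$.

**Theorem 1.** *For every $\eta\in(0,1)$ there is a constant $C_\eta$ such that, if $\kappa\ge1$ and $s\le d/\log^{10}d$, then $\mathcal R^*(C_\eta\sigma\sqrt\Lambda)\le\eta$.*

**Theorem 2.** *There is an absolute constant $c>0$ such that, if $\kappa\ge24$, then $\mathcal R^*(c\sigma\sqrt\Lambda)\ge1/2$.*

**Corollary 1.** *If $\eta\in(0,1/2)$, $\kappa\ge24$ and $s\le d/\log^{10}d$, then $c\sigma\sqrt\Lambda\le r_\eta^*\le C_\eta\sigma\sqrt\Lambda$.*

The next lemma, with $q=1$, shows that bounded $\kappa$ is the typical case.

**Lemma 1.** *Partition $[d]$ into classes of size at most $q$. Let $\theta$ be obtained from a fixed vector by multiplying it by an independent uniform sign on each class. Then $\mathcal A(\theta)\le\kappa\|\theta\|^4$ with probability at least $1-3q/\kappa$.*

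Consider therefore a signal with arbitrary support and magnitudes, random signs, and $s\le d/\log^{10}d$. If $s\le\sqrt d$, it can be detected in any stationary Gaussian noise at the squared rate $\sigma^2\phi(s,d)$ of independent noise. If $s>\sqrt d$, it can be detected at the squared rate $\sigma^2\sqrt s\,d^{1/4}$.

**Remark 1.** Neither of our two assumptions helps without the other. For $\kappa\ge s$ we have $\Lambda\asymp\phi(s,\rho^2)$, so Theorem 2 extends the lower bound of [14] to stationary noise. Conversely, $\mathcal M_\rho$ is invariant under sign changes of the coordinates. Take a test for $B(s,\kappa)\times\mathcal M_\rho$ and apply it after random sign changes. By Lemma 1, this gives a test for all $s$-sparse vectors whose risk is larger by at most $3/\kappa$. Without stationarity, the squared rate is thus still $\sigma^2\phi(s,\rho^2)$ for $\kappa\ge24$ and $\eta<3/8$.

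We have not optimized the exponent 10, and we do not determine the rate for all larger $s$.

## 3. Constructing the test

By scaling, take $\sigma=1$. Put $L=\kappa d/s^2$. We have $\phi(s,\rho^2)\lesssim\Lambda$ in each of the following cases:

- $\rho^2\le\kappa d$;
- $L>(d/s)^{1/10}$;
- $L<1$ and $\rho\le sL^{1/4}$.

In these cases the test of [14] proves Theorem 1. It also suffices when $d$ is bounded in terms of $\eta$. We may therefore assume that $d$ is large and that
$$\Lambda=\begin{cases}s\log(1+L),&1\le L\le(d/s)^{1/10}\quad\text{(sparse regime)},\\ sL^{1/4},&L<1\quad\text{(dense regime)}.\end{cases}$$
The test below does not use $\rho$. Set $r^2=M\Lambda$ and $n_0=\delta d/(L\vee1)$. The large constant $M$ will depend on $\eta$. The constants $\delta,c_1$ (small) and $C_0,C_1$ (large) are absolute and are fixed in the proof. Our assumptions imply
$$\kappa\le s,\qquad n_0\ge\delta s\log^9d,\qquad \kappa n_0\le4\Lambda^2. \tag{2}$$

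### 3.1. Intervals and tapers

A taper erases the ends of the sample, so we work on intervals that shrink toward the ends. For each $a=2^{-i}(d+1)\ge1$ with $i\ge1$, take the *core* $D=\mathbb Z\cap(a/2,a]$. Extend it by $\lfloor|D|/2\rfloor$ points on each side to get an interval $I\subset(a/4,3a/2]$ with $|I|\asymp a$. Add the mirror images under $j\mapsto d+1-j$, and call the resulting family $\mathcal I$. The cores cover $[d]$, and each point lies in at most six intervals.

An interval $I\in\mathcal I$ of length $n$ is *short* if $n\le n_0$, and *long* otherwise. The number $J$ of long intervals satisfies $1\le J\lesssim\log(2+L)$. Put
$$\alpha_I=\begin{cases}(n/n_0)^{1/7}&I\text{ short},\\1/J&I\text{ long},\end{cases}\qquad h_I=\begin{cases}\alpha_Ir^2&I\text{ short},\\ \alpha_Ir^4/s&I\text{ long},\end{cases}\qquad K=\frac{C_0\kappa}{\alpha_I^3}.$$
The sum $\sum_I\alpha_I$ is bounded by a constant that does not depend on $\delta$.

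In Section 5.1 we construct a function $W:\mathbb R\to[0,1]$ and an integer $b\asymp\log d$ with the following properties.

- (W1) $W\ge1/2$ on $[1/4,3/4]$.
- (W2) $W(y)\le d^{-10}(1+|y|)^{-2}$ for $y\notin[0,1]$.
- (W3) The transform $\hat W(\xi)=\int W(y)e(-\xi y)\,dy$ vanishes for $|\xi|\ge b/2$, and $|\hat W(\xi)|\le C/(1+\xi^2)$.

Given an interval of length $n$, shift the indices so that it becomes $[n]$. Define
$$w_j=W\Big(\frac{j-1/2}n\Big),\qquad Z_k=\frac1{\sqrt n}\sum_{j=1}^nw_jY_je(-jk/n),\quad k\in\mathbb Z/n\mathbb Z.$$
For intervals in $\mathcal I$, (W1) gives $w_j\ge1/2$ on the core. Let $\psi$ be the projection of $\mathbb C=\mathbb R^2$ onto the disc $\{|z|\le\sqrt K\}$. It is the gradient of the convex Huber function $H$, which equals $|z|^2/2$ on the disc and $\sqrt K|z|-K/2$ outside it.

### 3.2. The statistics

*Short intervals.* Let $S_I=\sum_kH(Z_k)$. Compute the same quantity, with the same $K$, on $\lfloor d/n\rfloor$ disjoint subintervals of $[d]$ of length $n$. Let $T_I$ be $S_I$ minus the average of these values.

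*Long intervals.* Cut $\mathcal F=\{k:b\le k\le n/2-b\}$ into consecutive blocks of $b$ frequencies, the last one possibly shorter. Perform the following construction twice, once with the even-numbered blocks and once with the odd-numbered blocks. Give each block $\beta$ an independent uniform label $\ell(\beta)\in\{1,2,3,4\}$, and put
$$X_j^\beta=\frac2{\sqrt n}\,\mathrm{Re}\sum_{k\in\beta}\psi(Z_k)e(jk/n),\qquad V^l=4\sum_{\beta:\,\ell(\beta)=l}X^\beta,\qquad T_I=\sum_{j=1}^n\prod_{l=1}^4f(V_j^l).$$
In the dense regime, $f(y)=y$. In the sparse regime,
$$f(y)=y-\tau\chi(y/\tau),\qquad\tau^2=C_1\log(1+L)\ge1.$$
Here $\chi$ is a fixed smooth odd function with $0\le\chi'\le1$, $\chi'=1$ on $[-1,1]$, and $\chi'=0$ outside $[-2,2]$.

The test rejects if $\|Y\|_\infty>2\sqrt{\log d}$, or if one of the statistics $T_I$ exceeds $c_1h_I$.

## 4. Estimating the $\ell_2$-norm when the noise is stationary

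**Theorem 3.** *If $\kappa\ge24$, then*
$$\inf_{\hat N}\ \sup_{\Sigma\in\mathcal T_\rho}\ \sup_{\theta\in B(s,\kappa)}\mathbf E_{\theta,\Sigma}(\hat N-\|\theta\|)^2\gtrsim\sigma^2\Big(\rho\wedge\frac s{\log d}\Big).$$

Since $\phi(s,\rho^2)\lesssim\rho\wedge s\log d$, the estimator of [14] remains optimal on our smaller class up to a factor $\log^2d$. It is optimal up to a constant when $s\ge\rho\log d$. In [14] the optimal testing rate follows from the uniform estimation bound. Under our assumptions, that route can lose a power of $d$.

## 5. Proofs

We take $\sigma=1$ throughout.

### 5.1. Properties of tapered Fourier coefficients

**Construction of $W$.** Let $q=\lceil5\log d\rceil$. Define $W$ as the convolution of three functions: the indicator of $[1/8,7/8]$, the uniform density on $[-1/16,1/16]$, and the probability density $g(y)\propto(\sin(64y)/(64y))^{2q}$.

The convolution of the first two equals 1 on $[3/16,13/16]$ and vanishes outside $[1/16,15/16]$. Also, $g(y)\le C\sqrt q\,|64y|^{-2q}$ and $4^{-2q}\le d^{-13}$. This gives (W1) and (W2) for large $d$. The first two factors give the decay in (W3). Since $\hat g$ is supported in $[-64q/\pi,64q/\pi]$, we can take $b=42q$.

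**Removing the truncation.** By the Carathéodory–Toeplitz theorem, every $\Sigma\in\mathcal T_d$ has the form $\Sigma_{jl}=\int e((j-l)y)\,\mu(dy)$, where $\mu$ is a symmetric probability measure on $\mathbb R/\mathbb Z$. We can thus extend $\varepsilon$ to a stationary Gaussian sequence on $\mathbb Z$. For an interval identified with $[n]$, put
$$x=(w_j\theta_j)_{j\in[n]},\qquad z_k=\frac1{\sqrt n}\sum_{j=1}^nx_je(-jk/n),\qquad N_k=\frac1{\sqrt n}\sum_{j\in\mathbb Z}w_j\varepsilon_je(-jk/n).$$
By (W2), $\mathbf E\max_k|Z_k-z_k-N_k|\le Cd^{-9}$. There are at most $d^2$ subintervals of $[d]$. Hence, with probability $1-O(1/d)$, all these differences are at most $d^{-6}$.

Each $T_I$ is $O(d^5)$-Lipschitz in $(Z_k)$ for the maximum norm. Indeed, for short intervals the constant is $2n\sqrt K\lesssim d^2$. For long intervals, $|V_j^l|\le4\sqrt{nK}\lesssim d$ and $V_j^l$ is $4\sqrt n$-Lipschitz. Since $h_I\gtrsim d^{-1/7}$, replacing $Z_k$ by $z_k+N_k$ changes each $T_I$ by $o(h_I)$. We make this replacement from now on, and leave a factor of 2 on either side of the thresholds.

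**Lemma 2.** *Let $\Omega_{kl}=\mathbf EN_k\overline{N_l}$.*

*(i) We have $\sum_{k,l}|\Omega_{kl}|\le Cn$.*

*(ii) For $k,l\in\mathcal F$ we have $\mathbf EN_kN_l=0$. If also $|k-l|\ge b$, then $\Omega_{kl}=0$.*

*(iii) If $\theta\in B(s,\kappa)$, then $\sum_k|z_k|^4\le C\kappa\|\theta\|^4/n$.*

*Proof.* Let $G_k(y)=n^{-1/2}\sum_{j\in\mathbb Z}w_je(j(y-k/n))$, so that $\Omega_{kl}=\int G_k\overline{G_l}\,d\mu$. Poisson summation gives
$$|G_k(y)|\le\sqrt n\sum_{u\in\mathbb Z}|\hat W(k-ny+un)|.$$
By (W3), $\sum_k|G_k(y)|\le C\sqrt n$, which proves (i). Also by (W3), $G_k$ vanishes at distance $b/(2n)$ or more from $k/n$ in $\mathbb R/\mathbb Z$. Since $\mathbf EN_kN_l=\Omega_{k,-l}$, this proves (ii).

The functions $G_k$ are translates of each other, so $\int_0^1|G_k|\le Cn^{-1/2}$. Put $z_k'=\int_0^1G_k\hat\theta$. By Hölder's inequality,
$$\sum_k|z_k'|^4\le Cn^{-3/2}\int_0^1\sum_k|G_k|\,|\hat\theta|^4\le C\mathcal A(\theta)/n.$$
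Finally, (W2) gives $|z_k-z_k'|\le d^{-9}\|\theta\|$. ∎

We use two standard facts about a Gaussian vector $U$ with covariance matrix $Q$ and smooth Lipschitz functions $g,\tilde g$. First, by [11],
$$\mathbf{Cov}(g(U),\tilde g(U))=\int_0^1\mathbf E\big[\nabla g(U)^\top Q\,\nabla\tilde g(U_y)\big]dy, \tag{3}$$
where $U_y$ is a $y$-correlated copy of $U$. Second, if $\nabla g^\top Q\nabla g\le v$ everywhere, then $\mathbf{Var}\,g(U)\le v$ and $\mathbf P(|g(U)-\mathbf Eg(U)|>y)\le2e^{-y^2/(2v)}$; see [2, Theorems 3.20 and 5.6]. The resulting bounds extend to Lipschitz functions by smoothing.

**Lemma 3.** *(i) Let $g$ be a real function of $(N_k)$ that is $a$-Lipschitz in each argument. Then $\mathbf{Var}\,g\le Ca^2n$ and $\mathbf P(|g-\mathbf Eg|>y)\le2e^{-cy^2/(a^2n)}$.*

*(ii) If $k,l\in\mathcal F$ and $g,\tilde g$ are real and 1-Lipschitz, then $|\mathbf{Cov}(g(N_k),\tilde g(N_l))|\le|\Omega_{kl}|$.*

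*Proof.* For fixed $u_k$ with $|u_k|\le a$, the variance of $\mathrm{Re}\sum_k\bar u_kN_k$ is at most $a^2\sum_{k,l}|\Omega_{kl}|$. So (i) follows from Lemma 2(i). In (ii), $\mathbf EN_kN_l=0$, so the real $2\times2$ cross-covariance matrix has operator norm $|\Omega_{kl}|/2$. Now apply (3). ∎

**Lemma 4.** *Let $F^1,\dots,F^4$ be independent random vectors with means $\nu^l$ and covariance matrices $Q^l$. Assume that $\|\nu^l\|_4\le u$ and $\sum_{i,j}(Q_{ij}^l)^4\le\gamma^4$ for every $l$. Then $\sum_j\prod_lF_j^l$ has mean $\sum_j\prod_l\nu_j^l$ and variance at most $(u^2+\gamma)^4-u^8$.*

*Proof.* The second moment equals $\sum_{i,j}\prod_l(\nu_i^l\nu_j^l+Q_{ij}^l)$. Expand the product. The term without any $Q^l$ is the squared mean. Bound each other term by Hölder's inequality over the pairs $(i,j)$, using $\sum_{i,j}(\nu_i^l\nu_j^l)^4\le u^8$. ∎

### 5.2. Proof of Theorem 1

#### 5.2.1. Selecting an interval

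We have $\mathbf P(\|\varepsilon\|_\infty>2\sqrt{\log d})\le2/d$. This bounds the type I error of the maximum statistic. It also bounds the type II error when $\|\theta\|_\infty>4\sqrt{\log d}$. Under the alternative, we may therefore assume that $\theta\in B(s,\kappa)$, $\|\theta\|\ge r$ and $\|\theta\|_\infty^2\le16\log d$.

Write $x_I$ for the tapered signal on $I$, and $s_I$ for the number of non-zero entries of $\theta$ in $I$. Then $\sum_I\|x_I\|^2\ge\|\theta\|^2/4$ and $\sum_Is_I\le6s$. Since $\sum_I\alpha_I\le C$, some $I\in\mathcal I$ satisfies
$$\|x_I\|^2\ge c_0(\alpha_I+s_I/s)\|\theta\|^2, \tag{4}$$
where $c_0\in(0,1/24]$ does not depend on $\delta$. Fix $\delta=c_0/8$. Call this interval *selected*, and write $x=x_I$ and $\alpha=\alpha_I$.

We claim that $\|x\|^2\le16n/\alpha$. Indeed, $\|x\|^2\le16(n\wedge s)\log d$, which suffices if $n\ge s\log d$. Otherwise, (2) gives $n_0/n\ge\log^7d$, so $1/\alpha\ge\log d$.

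Call a frequency $k$ *good* if $\Omega_{kk}\le K/16$ and $|z_k|^2\le K/4$. By Lemma 2(i) and the claim, at most $Cn/(\alpha K)$ frequencies are not good. The Cauchy–Schwarz inequality, Lemma 2(iii) and (4) give
$$\sum_{k\text{ not good}}|z_k|^2\le C\sqrt{\frac\kappa{\alpha K}}\,\|\theta\|^2=\frac{C\alpha\|\theta\|^2}{\sqrt{C_0}}\le\frac{\|x\|^2}4, \tag{5}$$
once $C_0$ is fixed large enough. For good $k$, Markov's inequality gives
$$\mathbf P\big(|N_k|\le\sqrt K,\ |z_k+N_k|\le\sqrt K\big)\ge3/4. \tag{6}$$

#### 5.2.2. Analysis of short intervals

The function $H$ is $\sqrt K$-Lipschitz. For every short $I$ and every $\theta$, Lemma 3(i) and (2) yield
$$\mathbf{Var}\,T_I\le CKn\le C\kappa n_0\alpha_I^4\le C\alpha_I^2h_I^2/M^2. \tag{7}$$
When $\theta=0$, stationarity gives $\mathbf ET_I=0$.

Suppose that $I$ is selected. The quantity
$$H(z_k+N_k)-H(N_k)-\langle\psi(N_k),z_k\rangle$$
lies in $[0,|z_k|^2/2]$, and equals $|z_k|^2/2$ on the event in (6). Also, $\mathbf E\psi(N_k)=0$ by symmetry. By (5) and (6), the signal therefore raises $\mathbf ES_I$ by at least $\|x\|^2/4$. It raises the expected average over the comparison intervals by at most
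$$\frac{\|\theta\|^2}{2\lfloor d/n\rfloor}\le\frac nd\|\theta\|^2\le\delta\alpha\|\theta\|^2.$$
Thus (4) gives $\mathbf ET_I\ge c_0h_I/8$. By (7) and Chebyshev's inequality,
$$\mathbf P(T_I<c_0h_I/16)\le C/M^2. \tag{8}$$

#### 5.2.3. Analysis of long intervals

By (2), every long interval satisfies
$$n\gtrsim s\log^9d,\qquad K\lesssim sJ^3\lesssim n/\log^6d. \tag{9}$$
Fix a parity of blocks. By Lemma 2(ii), the vectors $X^\beta$ are independent. Conditionally on the labels, $V^1,\dots,V^4$ are therefore independent. Moments involving these four vectors are taken conditionally on the labels.

*Step 1: covariance bounds, for any $\theta$.* Let $V=V^l$ and $\Gamma=\mathbf{Cov}(V)$. We can write $V=4\sqrt2\,OU$, where $O$ has orthonormal columns and $U$ lists the real and imaginary parts of the relevant $\psi(Z_k)$. The covariance of two entries of $U$ with frequencies $k,k'$ is at most $K\wedge|\Omega_{kk'}|$ in absolute value, by Lemma 3(ii). Moreover, $V_j$ is $8/\sqrt n$-Lipschitz in each $N_k$. Lemmas 2(i) and 3(i) give
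$$\|\Gamma\|_F^2\le CKn,\qquad\Gamma_{jj}\le C,\qquad\mathbf P(|V_j-\mathbf EV_j|>y)\le2e^{-cy^2}. \tag{10}$$
Let $Q$ be the covariance matrix of $(f(V_j))_j$. In the dense regime $Q=\Gamma$ and $J\le C$, so
$$\sum_{i,j}Q_{ij}^4\le CKn\le Cs^2L. \tag{11}$$

Consider the sparse regime. Each block contributes at most $\Delta=16b\sqrt{K/n}$ in absolute value to $V_j-\mathbf EV_j$. By (9),
$$\Delta\le1,\qquad n^2\Delta^3\le CKn,\qquad n\Delta^4\le CK/\log^2d\le CsJ. \tag{12}$$
Let $\tilde V$ be Gaussian with the same mean and covariance as $V$. We claim that
$$|\mathbf Ef(V_j)-\mathbf Ef(\tilde V_j)|\le C\Delta,\qquad|Q_{ij}|\le|\Gamma_{ij}|+C\Delta. \tag{13}$$

To see this, put $f_j(y)=f(\mathbf EV_j+y)-f(\mathbf EV_j)$. Since $\tau\ge1$, the first three derivatives of $f$ are bounded by an absolute constant. So the third derivatives of $f_i(y)$, of $f_j(y')$ and of their product are bounded by $C(1+|y|+|y'|)$.

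Let $\xi_\beta\in\mathbb R^2$ be the centered contribution of block $\beta$ to $(V_i,V_j)$. Following Lindeberg, replace the $\xi_\beta$ one at a time by independent centered Gaussian vectors with the same covariances. In the Taylor expansion at each step, the terms of order at most two cancel. The sum of the other terms has bounded second moment. The third and fourth absolute moments of $\xi_\beta$ and of its replacement are at most $C\Delta\,\mathbf E|\xi_\beta|^2$. Each step thus costs at most $C\Delta\,\mathbf E|\xi_\beta|^2$, and these costs sum to at most $C\Delta$. Finally, (3) gives $|\mathbf{Cov}(f(\tilde V_i),f(\tilde V_j))|\le|\Gamma_{ij}|$. This proves (13).

Let $\mathcal U=\{j:|\mathbf EV_j|>\tau/2\}$. We have $\mathbf{Var}f(V_j)\le C$ for all $j$. Since $f$ vanishes on $[-\tau,\tau]$, (10) also gives $\mathbf Ef(V_j)^2\le Ce^{-c\tau^2}$ for $j\notin\mathcal U$. Hence $|Q_{ij}|\le Ce^{-c\tau^2}$ unless both $i,j\in\mathcal U$. Using (10), (12) and (13), we get
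$$\sum_{i,j}Q_{ij}^4\le C|\mathcal U|^2+Ce^{-c\tau^2}\sum_{i,j}(|\Gamma_{ij}|+\Delta)^3\le C|\mathcal U|^2+Ce^{-c\tau^2}s^2LJ^3.$$
Fix $C_1$ large enough that the last term is at most $Cs^2$.

Set $\mathcal U=\emptyset$ in the dense regime. The quantity $\alpha_Ih_I/M^2=\Lambda^2/(sJ^2)$ is at least $cs$ in the sparse regime and at least $cs\sqrt L$ in the dense regime. Together with (11), this shows that in both regimes
$$\sum_{i,j}Q_{ij}^4\le C|\mathcal U|^2+C\alpha_I^2h_I^2/M^4. \tag{14}$$

*Step 2: the null hypothesis.* If $\theta=0$, each $V^l$ has a symmetric distribution, so $\mathcal U=\emptyset$. Since $f$ is odd, Lemma 4 and (14) give
$$\mathbf ET_I=0,\qquad\mathbf{Var}\,T_I\le C\alpha_I^2h_I^2/M^4. \tag{15}$$

*Step 3: the filtered signal.* Suppose now that $I$ is selected. For $k\in\mathcal F$, the law of $N_k$ is isotropic by Lemma 2(ii). Reflection in the line $\mathbb Rz_k$ shows that $\mathbf E\psi(Z_k)=g_kz_k$ with $g_k$ real. (If $z_k=0$, take $g_k=1$.) We have
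$$g_k|z_k|^2=\mathbf E\langle\psi(z_k+N_k)-\psi(N_k),z_k\rangle.$$
The integrand lies in $[0,|z_k|^2]$, because $\psi$ is a projection onto a convex set. Thus $0\le g_k\le1$, and (6) gives $g_k\ge3/4$ for good $k$.

At most $Cb$ frequencies lie outside $\pm\mathcal F$, and each satisfies $|z_k|^2\le s\|x\|^2/n$. By (9), they contribute $o(\|x\|^2)$ to $\sum_k|z_k|^2=\|x\|^2$. With (5), this gives $2\sum_{k\in\mathcal F,\ k\text{ good}}|z_k|^2\ge\|x\|^2/2$. For one of the two parities, the vector $m=\sum_\beta\mathbf EX^\beta$ therefore satisfies
$$\|m\|\le\|x\|,\qquad\langle m,x\rangle=2\sum_\beta\sum_{k\in\beta}g_k|z_k|^2\ge\|x\|^2/6.$$
Fix this parity and put $R=\|\theta\|^2/s$. Since $\langle m,x\rangle\le\|m\|_4\,s_I^{1/4}\|x\|$, inequality (4) yields
$$\|m\|_4^4\gtrsim\|x\|^4/s_I\gtrsim R\|x\|^2\gtrsim h_I. \tag{16}$$

*Step 4: the four means are close to $m$.* We have
$$\mathbf EV_j^l-m_j=\sum_\beta\big(4\cdot\mathbf 1\{\ell(\beta)=l\}-1\big)\mathbf EX_j^\beta,\qquad\sum_\beta(\mathbf EX_j^\beta)^2\le\frac{2b\|x\|^2}n.$$
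By Hoeffding's inequality and a union bound, with probability at least $1-1/d$ the labels satisfy
$$\max_{j,l}|\mathbf EV_j^l-m_j|\le\zeta:=C\|x\|\,n^{-1/2}\log d.$$
Fix such labels. By (9) and (16), $\zeta=o(1)$ and $n\zeta^4=o(\|m\|_4^4)$.

Let $\nu_j^l=\mathbf Ef(V_j^l)$. We claim that
$$\|\nu^l-m\|_4^4\le(C/M+o(1))\|m\|_4^4,\qquad|\mathcal U|\le C\|m\|_4^4/M. \tag{17}$$
In the dense regime, this has just been proved. In the sparse regime, (13) gives
$$\nu_j^l=m_j-\tau\,\mathbf E\chi\big((m_j+\xi)/\tau\big)+O(\Delta+\zeta),\qquad\xi\sim\mathcal N(0,\Gamma_{jj}).$$
The function $\chi$ is odd, 1-Lipschitz and bounded by 2. So the middle term is at most $|m_j|\wedge2\tau$ in absolute value, and
$$\|\nu^l-m\|_4^4\le C(\tau^2\|x\|^2+n\Delta^4+n\zeta^4).$$
Since $\tau^2\le CR/M$, (16) gives $\tau^2\|x\|^2\le C\|m\|_4^4/M$. By (12), $n\Delta^4\le CsJ\le Ch_I/M^2$. This proves the first bound in (17). For the second, $j\in\mathcal U$ implies $|m_j|>1/4$, so $|\mathcal U|\le16\|x\|^2\le C\|m\|_4^4/M$.

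*Step 5: power.* For large $M$ and $d$, (17) and Hölder's inequality give
$$\mathbf ET_I=\sum_j\prod_l\nu_j^l\ge\|m\|_4^4/2.$$
By (14), (16) and (17), Lemma 4 applies with $u=2\|m\|_4$ and $\gamma=CM^{-1/2}\|m\|_4^2$. So $\mathbf{Var}\,T_I\le CM^{-1/2}\|m\|_4^8$. Applying Chebyshev's inequality and (16), and adding the probability of unsuitable labels, we obtain
$$\mathbf P(T_I<ch_I)\le CM^{-1/2}+1/d. \tag{18}$$

#### 5.2.4. Combining the bounds

Choose $c_1$ so that $2c_1$ is smaller than both $c_0/16$ and the constant $c$ in (18). Under the alternative, (8) and (18) show that a statistic of the selected interval exceeds $2c_1h_I$, except with probability $CM^{-1/2}+1/d$.

Under the null hypothesis, (7) and (15) show that every $T_I$ is below $c_1h_I/2$, except with probability $C\sum_I\alpha_I^2/M^2\le C/M^2$.

The maximum statistic and the replacement made in Section 5.1 add $O(1/d)$. The risk is thus at most $CM^{-1/2}+C/d$, uniformly over $\mathcal T_d$. This is at most $\eta$ when $M$ and $d$ are large enough in terms of $\eta$. ∎

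### 5.3. Proof of Lemma 1

Let $\theta^{(v)}$ be the restriction of $\theta$ to class $v$, and put $F(y)=\sum_v|\hat\theta^{(v)}(y)|^2$. This function does not depend on the signs. Expanding the fourth power gives $\mathbf E|\hat\theta(y)|^4\le3F(y)^2$. By the Cauchy–Schwarz inequality $F\le q\|\theta\|^2$, and $\int_0^1F=\|\theta\|^2$. Hence $\mathbf E\mathcal A(\theta)\le3q\|\theta\|^4$. Markov's inequality completes the proof. ∎

### 5.4. Proof of Theorem 2

We use the usual Bayesian bound. For any prior, the minimax risk is at least one minus two terms: the total variation distance between the mixture and a null distribution, and the prior mass outside the alternative.

If $t>sd$, replacing $t$ by $sd$ changes $\Lambda$ by a factor of at most 2. So we may assume that $d\le t\le\rho^2\wedge\kappa d\wedge sd$. Set
$$q=1\vee\lfloor t/(24d)\rfloor,\qquad p=\lceil d/q\rceil.$$
Then $t/48\le qd\le t$ and $q\le s\wedge(\kappa/24)$. Each residue class modulo $p$ has between $q/4$ and $q$ points in $[d]$.

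Let $P_{jl}=\mathbf 1\{j\equiv l\bmod p\}$. This is a Toeplitz correlation matrix with $\|P\|_F^2\le qd\le t$. It is a periodic arrangement of the blocks used in [14]. Our priors have the form $\theta_j=\vartheta_{j\bmod p}$, where the entries of $\vartheta\in\mathbb R^p$ carry independent uniform signs. By Lemma 1, the constraint on $\mathcal A(\theta)$ fails with probability at most $1/8$.

**Case I: $s\le64\sqrt t$ or $\rho\le2\sqrt t$.** Here $\Lambda\lesssim\phi(s,t)$. Take $\Sigma=P$, so that the data are equivalent to one observation from $\mathcal N(\vartheta,I_p)$. Let $\vartheta$ have entries $\pm a$ on a uniformly random set $S$ of size $k=\lfloor s/q\rfloor$, where $\cosh(a^2)=1+p/(16k^2)$.

Let $S'$ be an independent copy of $S$. As in [1], the chi-square divergence from the null distribution satisfies
$$1+\chi^2=\mathbf E\cosh(a^2)^{|S\cap S'|}\le\Big(1+\frac kp\big(\cosh(a^2)-1\big)\Big)^k\le e^{1/16}.$$
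So $\mathrm{TV}\le1/4$. We have $\|\theta\|_0\le s$ and $p/k^2\ge t/(48s^2)$, which gives $\|\theta\|^2\ge sa^2/8\gtrsim\phi(s,t)$. The risk is at least $5/8$.

**Case II: $s>64\sqrt t$ and $\rho>2\sqrt t$.** We add a spectral line at frequency zero. For $0\le u\le u_1:=\rho/(2d)$, put
$$\Sigma_u=(1-u)P+u\mathbf 1\mathbf 1^\top.$$
Then $\|\Sigma_u\|_F\le\sqrt t+\rho/2\le\rho$, so $\Sigma_u\in\mathcal T_\rho$. Under $\Sigma_u$,
$$Y_j=\big(\vartheta_{j\bmod p}+\sqrt{1-u}\,\xi_{j\bmod p}\big)+\sqrt u\,\xi_*, \tag{19}$$
where $\xi_*$ and the $p$ other variables $\xi$ are independent and standard normal. Set
$$\epsilon=\frac s{2qp}\le\frac s{2d},\qquad a^2=c_2\Big(\frac\rho s\wedge\frac{t^{1/4}}{\sqrt s}\Big),\qquad\pi=(1-\epsilon)\delta_0+\frac\epsilon2(\delta_a+\delta_{-a}),$$
with $c_2$ a small constant. Note that $a^2\le c_2$ and $\epsilon a^2\le c_2u_1$.

Under the alternative, take $\vartheta\sim\pi^{\otimes p}$ and $u=u_1$. Under the null hypothesis, take $u=u_1-\epsilon a^2$. Write $v=1-u_1\in[1/2,1]$. By (19), the total variation distance between the two laws of $Y$ is at most
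$$\mathrm{TV}\big(\mathcal N(0,u_1),\mathcal N(0,u_1-\epsilon a^2)\big)+\mathrm{TV}\big((\pi*\mathcal N(0,v))^{\otimes p},\mathcal N(0,v+\epsilon a^2)^{\otimes p}\big). \tag{20}$$
The first term is at most $Cc_2$.

For the second term, let $D_j$ be the difference between the $j$-th moments of $\pi$ and $\mathcal N(0,\epsilon a^2)$. Then $D_j=0$ for $j\le3$, and $|D_j|\le\epsilon a^j\sqrt{j!}$ for $j\ge4$. The density of $\pi*\mathcal N(0,v)$ is at least half that of $\mathcal N(0,v)$. Expanding in Hermite polynomials therefore gives
$$\chi^2\big(\mathcal N(0,v+\epsilon a^2)\,\big\|\,\pi*\mathcal N(0,v)\big)\le2\sum_{j\ge4}\frac{D_j^2}{v^jj!}\le C\epsilon^2a^8.$$
Since $p\epsilon^2a^8\le c_2^4t/(4qd)\le12c_2^4$, the sum (20) is at most $1/4$ for small $c_2$.

The variable $\|\vartheta\|_0$ is binomial with mean $s/(2q)\ge32$. By Chebyshev's inequality, it lies in $[s/(4q),3s/(4q)]$ with probability at least $7/8$. On this event, $\|\theta\|_0\le s$ and $\|\theta\|^2\ge sa^2/16=c_2\Lambda/16$. The risk is at least $1-\frac14-\frac18-\frac18=\frac12$. ∎

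### 5.5. Proof of Theorem 3

Thresholding an estimator gives a test, so Theorem 2 yields a lower bound of order $\Lambda\gtrsim s\wedge\sqrt d$. This suffices if $\rho\le2\sqrt d$ or if $s$ is bounded by an absolute constant. In the remaining case, we use (19) with $p=d$ and $P=I_d$.

Fix a real even Schwartz function $g$ such that $\int g(y)e^{i\omega y}dy=-\omega^2/2$ for $|\omega|\le1$. Then $\int g=0$ and $\int y^2g(y)\,dy=1$. Let $g_+$ and $g_-$ be its positive and negative parts, and put $c_*=1/\int g_+$. The functions $g_1=c_*g_+$ and $g_0=c_*g_-$ are symmetric probability densities. Their second moments satisfy $b_1-b_0=c_*$.

Set $\epsilon=s/(2d)$ and $A^2=C_2(\log d\vee s/\rho)$, with $C_2$ a large constant. For $i\in\{0,1\}$, let $\pi_i$ be the law of $A^{-1}$ times a sum of a Poisson($\epsilon$) number of independent variables with density $g_i$. The characteristic functions of these laws satisfy
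$$\varphi_1(\omega)=\varphi_0(\omega)e^{-v\omega^2/2}\quad\text{for }|\omega|\le A,\qquad v=c_*\epsilon/A^2\le c_*u_1/C_2.$$

We compare $\theta\sim\pi_1^{\otimes d}$ and $u=u_1$ with $\theta\sim\pi_0^{\otimes d}$ and $u=u_1-v$. Let $F$ be the difference between the densities of $\pi_1*\mathcal N(0,1-u_1)$ and $\pi_0*\mathcal N(0,1-u_1+v)$. The transform $\int F(y)e^{i\omega y}dy$ vanishes on $[-A,A]$. Both this transform and its derivative are bounded by $C(1+|\omega|)e^{-\omega^2/4}$. By the Cauchy–Schwarz inequality and Plancherel's theorem,
$$\int|F|\le C\Big(\int(1+y^2)F(y)^2dy\Big)^{1/2}\le Ce^{-A^2/8}.$$
As in (20), the total variation distance between the two laws of $Y$ is at most $C/C_2+Cde^{-A^2/8}$. This is at most $1/4$ for large $C_2$.

Under $\pi_i^{\otimes d}$, the variable $\|\theta\|^2$ has mean $sb_i/(2A^2)$ and variance at most $Cs/A^4$. The variable $\|\theta\|_0$ is binomial with mean at most $s/2$. Since $s$ exceeds a large constant, Chebyshev's inequality and Lemma 1 show that, with probability at least $13/16$,
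$$\theta\in B(s,\kappa)\qquad\text{and}\qquad\Big|\|\theta\|^2-\frac{sb_i}{2A^2}\Big|\le\frac{c_*s}{8A^2}.$$
The values of $\|\theta\|$ on these two sets are separated by at least $c\sqrt s/A$. Any test between the sets has total error at least $1-\frac14-\frac6{16}=\frac38$. Every estimator therefore has maximal squared risk at least $cs/A^2\asymp\rho\wedge(s/\log d)$. ∎
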